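# The Price of Pairwise Consistency in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stuart and Wolf showed that sum-of-pairs CLIP, although unable to represent a general joint distribution of $m\ge3$ modalities, can match all pairwise conditionals when its latent dimension is large enough. We ask how much of this guarantee survives a bound on the dimension. In dimension $m+1$, the best achievable KL error is at most $\min\{\log\frac{m-1}{m-2},Cm^{-2}\}$ for *every* distribution. For three modalities, four dimensions thus lose at most one bit. However, no larger dimension drives the worst-case error to zero. Measured uniformly in the log-density, that error has exact order $1/m$ in every dimension $D\ge m+1$, once $m\ge11$. In KL divergence it stays above a fixed power of $1/m$. The KL obstruction occurs even when each pair alone needs only three dimensions and Hadamard-CLIP fits the whole joint in $4m-4$. The two architectures are therefore separated by an unbounded gap on the pairwise task itself.

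## 1 Introduction

A universal approximation theorem lets the latent dimension depend on the data, whereas a contrastive model fixes it in advance. This paper studies the consequences for the sum-of-pairs architecture, through constructions and lower bounds. Subsection 1.1 reviews earlier work, Subsection 1.2 lists the results, and Subsection 1.3 fixes notation.

| Worst-case pairwise error, any $D\ge m+1$ | Lower bound | Upper bound |
|---|---|---|
| Uniform in log-density, $m\ge11$ | $c/m$ | $C/m$ |
| KL divergence, $m\ge3$ | $c\,m^{-58}$ | $\min\{\log\frac{m-1}{m-2},\,Cm^{-2}\}$ |

*Table 1: None of these bounds depends on the latent dimension $D$.*

### 1.1 Background and Literature Review

**Expressivity of Contrastive Models.** Baptista, Stuart and Tran [2] formulate contrastive learning as density estimation. In that setting, Stuart and Wolf [15] prove that sum-of-pairs CLIP is not universal for joints (their Theorem 5.1), that it is universal for pairwise conditionals (Theorem 5.2), and that Hadamard-CLIP is universal for joints (Theorem 5.3). They leave the trade-off between dimension and accuracy open. Multilinear scores, and the failure of pairwise ones on XOR, appear earlier in [12]. The joint pairwise model also serves as a reference distribution for training in [18].

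**Latent Dimension.** For two modalities, the required dimension has been studied through spectra [9, 19] and retrieval margins [17], and [15, Proposition 4.3] gives an example needing four dimensions. These arguments treat one score matrix. They do not carry over to $m\ge3$, because integrating out a modality can raise the rank without bound. We do use the classical count of sign patterns of low-rank matrices [1, 16].

**Hidden Variables and Secret Sharing.** Pairwise models become universal when hidden variables are added [6, 11]. Here nothing is hidden: each modality's conditionals are evaluated. To conceal auxiliary data from every pair, we borrow Shamir's secret sharing [13] and the multiplication of shares from [3]. Imposing a linear constraint through its square is standard; see for example [7, Remark 2.10].

**Prescribed Marginals.** The link between pairwise models and their marginals goes back to Csiszár [5]. The stability bounds of [14] have constants that grow with the alphabet. Gladkov, Kolesnikov and Zimin [7] construct measures with prescribed pair marginals that are uniformly close to a product. Allowing small holes in the marginals is akin to fractional clique decomposition [10]. Our correction lemma is in the spirit of these two works.

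**Relation to Earlier Results.** We know of no earlier distribution-free dimension bound for the conditionals in [15, Theorem 5.2], and no earlier separation between fitting them jointly and fitting each pair separately.

### 1.2 Contribution and Paper Organization

- **(C1)** *Dimension $m+1$ is nearly universal* (Section 3). It gives the upper bounds in Table 1. The KL bounds need no smoothness.
- **(C2)** *The order $1/m$ is optimal* (Section 4). No larger dimension improves the order of the uniform error.
- **(C3)** *Consistency has an unbounded price* (Section 4). Sum-of-pairs CLIP can need arbitrarily many dimensions to reach a fixed KL accuracy, on distributions that are low-dimensional for two-tower CLIP and for Hadamard-CLIP.

Section 2 sets up the problem. The main text sketches the arguments, and Appendix A contains the complete proofs.

### 1.3 Notation

Subscripts denote marginals, and $-i$ denotes all coordinates but $i$. We write $\|\cdot\|$ for the total variation norm, that is, the $L^1$ norm of a density. A function is *pairwise* if it is a sum of bounded measurable functions of at most two modalities each. The letters $c,C$ denote positive absolute constants that may change from line to line.

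## 2 Probabilistic Formulation

We use the setting of [15, Theorem 5.2], with $m\ge3$ throughout.

**Assumption 2.1 (Data Distribution).** The probability measure $\mu$ lives on a product of compact sets $\mathcal X_i\subset\mathbb R^{d_i}$, and its marginals $\mu_i$ have Lebesgue densities. With $\mu_{\mathsf P}=\bigotimes_i\mu_i$, we have $\mu=e^\Phi\mu_{\mathsf P}$ for a tilting function $\Phi\in L^1(\mu)$, which may take the value $-\infty$. ♦

Let $\mathcal M_D$ be the set of *sum-of-pairs models* of latent dimension $D$:
$$
\frac{d\nu}{d\mu_{\mathsf P}}\propto\exp\Big(\sum_{i<j}f_{ij}\Big),\qquad f_{ij}=\langle g_i(x_i),g_j(x_j)\rangle/\tau .
$$
Here $\tau>0$ and the encoders $g_i:\mathcal X_i\to\mathbb S^{D-1}$ are measurable. Two-tower CLIP is the case of two modalities. Hadamard-CLIP instead has exponent $\omega^\top(g_1\odot\dots\odot g_m)$. Define
$$
\Delta_{i|j}=\log\frac{d\mu_{x_i|x_j}}{d\nu_{x_i|x_j}},\qquad
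\mathsf L(\mu,\nu)=\max_{i\ne j}\mathbb E_\mu\Delta_{i|j},\qquad
\mathsf L^\infty(\mu,\nu)=\max_{i\ne j}\|\Delta_{i|j}\|_{L^\infty(\mu)}.
$$
Thus $\mathsf L$ is the largest expected conditional KL divergence. Theorem 5.2 of [15] says that $\inf_{\mathcal M_D}\mathsf L\to0$ as $D\to\infty$, for each fixed $\mu$. The averaged pairwise loss of [15] lies between $\mathsf L/(2m^2)$ and $\mathsf L$.

**Remark 2.2 (Conditionals and Encoders).** As in [15], $\nu_{x_i|x_j}$ is a conditional of the joint model, with the other modalities integrated out. It generally differs from the softmax of $f_{ij}$ alone.

Allowing measurable encoders strengthens our lower bounds. The upper bounds on $\mathsf L$ also hold for normalized universal approximators. Indeed, our encoders take finitely many values. Joining these by a path on the sphere and applying Lusin's theorem gives continuous encoders that converge in probability. At fixed $\tau$ the model densities are bounded above and below, so $\mathsf L$ converges. For $\mathsf L^\infty$ we claim the upper bound only for measurable encoders. ♦

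## 3 Approximation in Latent Dimension $m+1$

Both constructions in this section rest on one class of discrete laws.

**Definition 3.1 (Zero-Sum Law).** A law $p$ on a product of finite sets $S_1\times\dots\times S_m$ is *zero-sum* if
$$
p(s)\propto\prod_i\rho_i(s_i)\cdot\mathbf 1\Big[\sum_i\alpha_i(s_i)=0\Big]
$$
for weights $\rho_i>0$ and labels $\alpha_i:S_i\to\mathbb R^K$, with $K$ arbitrary. A nonzero right-hand side can be absorbed into $\alpha_1$. Given partitions of the $\mathcal X_i$ into cells $C_i(s_i)$ of positive measure, any law $p$ *lifts* to
$$
\nu[p]=\sum_sp(s)\bigotimes_i\mu_i(\,\cdot\mid C_i(s_i)).\qquad ♦
$$

**Lemma 3.2 (Realization).** *Every zero-sum law is a limit of strictly positive laws $p_M$ with the following property. For every choice of cells, the log-density of $\nu[p_M]$ is a uniform limit of log-densities of models in $\mathcal M_{m+1}$.*

*Proof.* See Appendix A.1. ∎

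**Theorem 3.3 (Distribution-Free Approximation).** *Every $\mu$ satisfying Assumption 2.1 has*
$$
\inf_{\nu\in\mathcal M_{m+1}}\mathsf L(\mu,\nu)\le\log\frac{m-1}{m-2}.
$$

*Proof (sketch; details in Appendix A.2).* One random modality enters a tiny region of its domain, where it stores a discretized sample of all the others. Given an ordinary value of $x_j$, this helper differs from modality $i$ with probability $(m-2)/(m-1)$. ∎

With more modalities, none of them has to be sacrificed.

**Theorem 3.4 (Approximation by Secret Sharing).** *Let $m\ge11$ and let $\mu$ satisfy Assumption 2.1. Then $\inf_{\mathcal M_{m+1}}\mathsf L\le C/m^2$. If $\Phi$ is real-valued and continuous, then also $\inf_{\mathcal M_{m+1}}\mathsf L^\infty\le C/m$.*

*Proof (sketch; details in Appendix A.3).* Sixteen congruences between secret shares enforce any discrete joint law, and no two modalities can detect them. Turning the congruences into integer equations creates bounded carries. Spreading these over all modalities changes each pair marginal by a factor $e^{O(1/m)}$. ∎

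These constructions use very small temperatures. They concern expressivity and are not proposals for training.

## 4 No Universal Approximation in Bounded Dimension

We first show that the uniform rate cannot be improved.

**Theorem 4.1 (Uniform Lower Bound).** *For all $m\ge3$ and $D\ge1$ there is a $\mu$ on $[0,1]^m$, with uniform marginals and a continuous density taking values in $[\frac12,\frac32]$, such that $\mathsf L^\infty(\mu,\nu)\ge c/m$ for all $\nu\in\mathcal M_D$.*

*Proof (sketch; details in Appendix A.4).* Only modalities 1 and 2 are dependent. Below error $c/m$, the score $f_{12}$ must itself follow their dependence, which we give a sign pattern of high rank. ∎

A KL bound leaves exceptional sets on which the scores are uncontrolled, and Theorem 3.3 shows how much such sets can do. The next result handles them. Its constant depends neither on the state spaces nor on the size of the scores.

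**Proposition 4.2 (Pair Marginals Control a Pairwise Model).** *Let $Q=\bigotimes_iQ_i$ and $P$ be probability measures with $|dP/dQ-1|\le1/(40m^2)$. Let $H$ be pairwise, let $G=\prod_iG_i$, and let $\nu=\mathbf 1_Ge^HP$, not necessarily normalized. If $\sum_{i<j}\|\nu_{ij}-P_{ij}\|\le\eta$, then*
$$
\int\min(H^2,1)\,dP\le Cm^5\sqrt\eta .
$$

*Proof.* See Appendix A.5. ∎

**Theorem 4.3 (Unbounded Price of Consistency).** *For all $m\ge3$ and $D\ge1$ there is a $\mu$ on $[0,1]^m$, with uniform marginals and bounded density, such that*
$$
\mathsf L(\mu,\nu)\ge c\,m^{-58}\qquad\text{for all }\nu\in\mathcal M_D .
$$
*Nevertheless, with normalized encoders and to arbitrary KL accuracy:*

1. *two-tower CLIP of dimension $3$ approximates each $\mu_{ij}$;*
2. *Hadamard-CLIP of dimension $4m-4$ approximates $\mu$, and hence all its pairwise conditionals;*
3. *sum-of-pairs CLIP of dimension $120D+5m$ approximates $\mu$.*

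*Proof (sketch; details in Appendix A.6).* Modalities 1 and 2 are independent, and each is coupled to modality 3. Integrating out modality 3 correlates them with an arbitrary sign pattern, which $f_{12}$ must cancel. Proposition 4.2 shows that an accurate model has no other way to remove this correlation. ∎

By part 3, the dimension bound is tight up to a constant factor for $D\ge m$. Part 3 also shows that the obstruction is not a higher-order interaction, unlike the one in [15, Theorem 5.1].

## 5 Conclusion and Future Work

The dimension in the pairwise universality theorem of [15] can be taken to be $m+1$ down to an accuracy that improves with $m$. Below a positive threshold depending only on $m$, it cannot be bounded at all, even in terms of the dimensions needed by the separate pairs or by Hadamard-CLIP.

For the uniform error the threshold has exact order $1/m$. For KL we have only placed it between two powers of $1/m$, and we did not optimize the exponent 58. The true exponent, the exact threshold for $m=3$, and the effect of bounding the temperature remain open.

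## Appendix A. Technical Lemmas and Proofs

Subsections A.1–A.3 prove the upper bounds, and A.4–A.6 the lower bounds.

### A.1 Proof of Lemma 3.2

*(1) One scalar constraint.* Choose a linear functional that vanishes on none of the finitely many nonzero values of $\sum_i\alpha_i$. Applying it, we may assume the labels are real. Then
$$
p_M\propto\prod_i\rho_i\cdot\exp\Big(-\tfrac M2\big(\textstyle\sum_i\alpha_i\big)^2\Big)
$$
converges to $p$ as $M\to\infty$. For any cells, the log-density of $\nu[p_M]$ is $-M\sum_{i<j}\alpha_i\alpha_j+\sum_ib_i$, where $b_i$ depends only on $s_i$.

Take a regular simplex $v_1,\dots,v_m\in\mathbb R^{m-1}$ with $\langle v_i,v_j\rangle=-M$ for $i\neq j$, and put $z_i=\alpha_iv_i$. The log-density becomes $\sum_{i<j}\langle z_i,z_j\rangle+\sum_ib_i$.

*(2) Normalized encoders.* Let $\phi_1=\pi/2$ and $\phi_i=0$ for $i>1$. For functions $u_i$ of $s_i$ and small $\tau$, set
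$$
g_i=\Big(\sqrt\tau z_i,\ \sqrt{1-\tau|z_i|^2}\cos(\phi_i+\tau u_i),\ \sqrt{1-\tau|z_i|^2}\sin(\phi_i+\tau u_i)\Big)\in\mathbb S^m .
$$
Taylor expansion gives
$$
\frac1\tau\sum_{i<j}\langle g_i,g_j\rangle=\mathrm{const}+\sum_{i<j}\langle z_i,z_j\rangle+\sum_i\big(\lambda_iu_i-\lambda_i'|z_i|^2\big)+O(\tau),
$$
where $\lambda_i=\sum_j\sin(\phi_j-\phi_i)$ and $\lambda_i'=\frac12\sum_{j\ne i}\cos(\phi_j-\phi_i)$. We have $\lambda_1=1-m$ and $\lambda_i=1$ otherwise. Choose $u_i=(b_i+\lambda_i'|z_i|^2)/\lambda_i$ and let $\tau\to0$. ∎

Both losses are continuous under uniform convergence of log-densities. It therefore suffices below to bound the losses of $\nu[p_M]$.

### A.2 Proof of Theorem 3.3

*(1) Discretization.* Partition each $\mathcal X_i$ into finitely many cells of positive measure. Let $X_i\in\{0,\dots,n-1\}$ be the cell index, $P$ the law of $X=(X_i)_i$, and $\bar\mu=\nu[P]$. Mutual information is the supremum over finite partitions [4, Section 8.5], and here it is finite. So, given $\epsilon>0$, we can arrange
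$$
\mathrm{KL}(\mu_{ij}\|\bar\mu_{ij})=I(x_i;x_j)-I(X_i;X_j)\le\epsilon\quad\text{for all }i\neq j. \tag{1}
$$
This persists under refinement. Since $\mu_i$ has no atoms, cells can be split in any proportions.

*(2) A zero-sum law.* Let $e_0,\dots,e_m$ be a basis of $\mathbb R^{m+1}$. Modality $i$ has two kinds of state:

- an *ordinary* state $X_i$, with weight $1$ and label $X_ie_i$;
- a *helper* state $y\in\operatorname{supp}P_{-i}$, with weight $P_{-i}(y)$ and label $e_0-\sum_{j\ne i}y_je_j$.

Require the labels to sum to $e_0$. Then exactly one modality $k$ is a helper, $k$ is uniform, and the others have law $P_{-k}$. Hence, for ordinary states,
$$
p(X_i\mid X_j)=\tfrac{m-2}{m-1}\,P(X_i\mid X_j).
$$

*(3) Lifting.* Fix $M$. In each modality, carve the helper cells out of a set of measure $\kappa$. We have
$$
\frac{d\nu[p_M]_{x_i|x_j}}{d\mu_i}=\frac{p_M(s_i\mid s_j)}{\mu_i(C_i(s_i))}.
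$$
This is at least $p_M(X_i\mid X_j)/P_i(X_i)$ when both states are ordinary. On the remaining event, of $\mu$-probability at most $2\kappa$, it is at least $\min p_M>0$. Therefore
$$
\limsup_{\kappa\to0}\mathbb E_\mu\Delta_{i|j}\le I(x_i;x_j)-\mathbb E_P\log\frac{p_M(X_i\mid X_j)}{P_i(X_i)}.
$$
By (1), the limit of the right side as $M\to\infty$ is at most $\epsilon+\log\frac{m-1}{m-2}$. ∎

### A.3 Proof of Theorem 3.4

Discretize as in (1). Suppose first that $P$ is rational, so that it is the law of $F(t)$ for some map $F$ and uniform $t\in\mathbb Z_T$. Write $[X]=\sum_in^{i-1}X_i<n^m$.

*(1) One cubic equation.* Choose distinct primes $\ell_{\beta\gamma}>\max(7,n^m)$ for $(\beta,\gamma)\in\mathbb Z_T^2$, and let $N$ be their product. By the Chinese remainder theorem, define $U,V,W:\mathbb Z_T\to\mathbb Z_N$ through
$$
U(t)\equiv[F(t+\beta+\gamma)],\qquad V(t)\equiv\mathbf 1[t=\beta],\qquad W(t)\equiv\mathbf 1[t=\gamma]\pmod{\ell_{\beta\gamma}}.
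$$
Give modalities $1,2,3$ extra coordinates $t_1,t_2,t_3\in\mathbb Z_T$. Put $u_0=[X]-U(t_1)$, $v_0=V(t_2)$ and $w_0=W(t_3)$. The product $u_0v_0w_0$ vanishes modulo each of these primes except possibly $\ell_{t_2t_3}$. Hence, in $\mathbb Z_N$,
$$
u_0v_0w_0=0\iff X=F(t_1+t_2+t_3). \tag{2}
$$

*(2) Sharing.* Give each modality $k\le7$ further coordinates $(u_k,v_k,w_k)\in\mathbb Z_N^3$. Require all third differences of the sequences $(u_k)_{k=0}^7$, $(v_k)_{k=0}^7$, $(w_k)_{k=0}^7$ to vanish. These 15 congruences say that each sequence is a polynomial in $k$ of degree at most two. Require also
$$
\sum_{k=1}^7(-1)^k\binom7ku_kv_kw_k=0 .
$$
The seventh difference of a polynomial of degree at most six vanishes. So, given the other 15, this congruence is equivalent to (2).

In a uniformly random solution, $(t_1,t_2,t_3)$ is uniform, $X\sim P$, and the nonconstant polynomial coefficients are uniform and independent of the $t_i$. For distinct $k,l\in\{1,\dots,7\}$, the determinant $kl(l-k)$ is a unit modulo $N$. The shares of any two modalities are therefore jointly uniform and independent of the $t_i$. Also, any two of the $t_i$ are jointly uniform and independent of $t_1+t_2+t_3$.

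Consequently, the solution has exactly the pair marginals of the law $q$ under which $X\sim P$ and all extra coordinates are uniform and independent.

*(3) Carries.* Each of the 16 congruences reads $\sum_i\varphi_i\equiv0\pmod N$, where $\varphi_i\in\{0,\dots,N-1\}$ depends only on the state of modality $i$. Modalities $i>7$ enter only through $u_0$, contributing $n^{i-1}X_i$, so their total is below $N$. Thus the congruence says that $\sum_i\varphi_i=\kappa N$ with $\kappa\in\{0,\dots,7\}$.

For each congruence, give every modality a new bit $c_i$ and impose the integer equation
$$
\sum_i(Nc_i-\varphi_i)=N(\lfloor m/2\rfloor-3).
$$
It holds exactly when the congruence holds and $\sum_ic_i=\lfloor m/2\rfloor-3+\kappa$. The uniform law $p$ on solutions of these 16 equations is zero-sum. Extend $q$ by independent uniform bits.

Fix a solution of the congruences and the bits of modalities $i,j$. The number of ways to choose the other bits is a product of 16 coefficients $\binom{m-2}{k}$ with $\lfloor m/2\rfloor-5\le k\le\lfloor m/2\rfloor+4$. For $m\ge11$ these coefficients are positive and within a factor $e^{C/m}$ of each other. So $p_{ij}$ and $q_{ij}$ have the same support, and their ratio on it lies in $[e^{-C/m},e^{C/m}]$. For large $M$ it follows that
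$$
\Gamma:=\log\frac{q(s_i\mid s_j)}{p_M(s_i\mid s_j)}\quad\text{satisfies}\quad|\Gamma|\le C/m\quad\text{on }\operatorname{supp}q_{ij}. \tag{3}
$$
If $P$ is not rational, build $p$ from a sufficiently close rational law with the same support. Then (3) still holds, with $q$ built from $P$.

*(4) Lifting.* Split each cell into equal parts indexed by the extra coordinates. Then $\nu[q]=\bar\mu$, and for $\nu[p_M]$ we have
$$
\Delta_{i|j}=\log\frac{d\mu_{ij}}{d\bar\mu_{ij}}+\Gamma .
$$
If $\Phi$ is continuous, the first term tends to zero uniformly as the cell diameters shrink. This gives the bound on $\mathsf L^\infty$.

In general $\mathbb E_{\bar\mu}e^{-\Gamma}\le1$, so $\mathbb E_{\bar\mu}\Gamma\le\mathbb E_{\bar\mu}[e^{-\Gamma}-1+\Gamma]\le C/m^2$. By (1) and Pinsker's inequality, $\mathbb E_\mu\Delta_{i|j}\le\epsilon+C\sqrt\epsilon/m+C/m^2$. Let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 4.1

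From now on $n=120D$. The next lemma is the counting argument of [1].

**Lemma A.1 (Hard Sign Pattern).** *There is $\sigma\in\{\pm1\}^{n\times n}$ such that every real matrix $Z$ of rank at most $D$ has $\sigma_{ab}Z_{ab}\le0$ for at least $n^2/4$ entries.*

*Proof.* By Warren's theorem [16], $K$ real polynomials of degree at most $d$ in $v\le K$ variables attain at most $(4edK/v)^v$ sign vectors in $\{\pm1\}^K$. Factoring $Z$ gives $K=n^2$, $d=2$ and $v=2nD$. There are thus at most $(480e)^{n^2/60}<e^{n^2/8}$ patterns without zeros.

A random $\sigma$ agrees with a given pattern in at least $3n^2/4$ entries with probability at most $e^{-n^2/8}$ [8]. So some $\sigma$ does this for none of the patterns. Zero entries of $Z$ can be removed by perturbing its factors, without changing the other signs. ∎

*(1) The target.* Divide $[0,1]^2$ into $n^2$ equal squares indexed by $(a,b)$. Let $\chi=\sin(2\pi nx_1)\sin(2\pi nx_2)$, and let $\mu$ have density $r=1+\frac12\sigma_{ab}\chi$ when $(x_1,x_2)$ lies in square $(a,b)$. This density is continuous and has uniform marginals. We identify measures with their Lebesgue densities.

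Suppose $\mathsf L^\infty(\mu,\nu)\le\delta$, where $m\delta$ is below a small absolute constant. Then $\nu_{ij}/\mu_{ij}$ is within a factor $e^\delta$ of both $\nu_i(x_i)$ and $\nu_j(x_j)$. Comparing these and integrating over $x_j$ gives $|\log\nu_i|\le2\delta$. Hence $|\nu_{ij}-\mu_{ij}|\le C\delta$ almost everywhere.

*(2) Resampling modality 1.* Let $\pi=r\,\nu_{-1}$. This probability density satisfies $\pi_{-1}=\nu_{-1}$ and $|\pi_{1j}-\nu_{1j}|\le C\delta$. Write
$$
H=\log(\nu/\pi)=S+\Lambda(x_{-1}),\qquad S=u_1(x_1)+\sum_{j\ge2}u_j(x_1,x_j),
$$
where each $u_j$ has integral zero in each of its variables. Up to functions of one variable, $u_2=f_{12}-\log r$. Define the finite quantities
$$
N=\sum_{j\geq1}\|u_j\|_1,\qquad T=\int|S|\,\nu_{-1}\,dx,\qquad J=\int(\nu-\pi)H\,dx .
$$
The term $\Lambda$ contributes nothing to $J$, so $J\le C\delta N$.

The function $\psi(z)=z(e^z-1)$ satisfies $|z|\le\psi(z)+\sqrt{\psi(z)}$, and $J=\int\psi(H)\pi\,dx$. Since $S=H-\int H\,dx_1$ and $r\ge\frac12$,
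$$
T\le4\int|H|\,\pi\,dx\le4(J+\sqrt J). \tag{4}
$$

For $j\ge2$, integrate $S\nu_{-1}$ against $\operatorname{sgn}(u_1+u_j)$. Each resulting term involves at most two coordinates besides $x_1$. Replacing $\nu_{-1}$ by $1$ therefore costs at most $C\delta N$, and afterwards the terms $u_k$ with $k\ne1,j$ integrate to zero. Thus
$$
\|u_1+u_j\|_1\le T+C\delta N .
$$
Since $\|u_1\|_1\le\|u_1+u_j\|_1$, every $\|u_j\|_1$ is at most $2T+C\delta N$. Summing, and using that $m\delta$ is small, gives $N\le4mT$. Hence $J\le Cm\delta T$, and (4) yields $T\le Cm\delta$. In particular,
$$
\|u_2\|_1\le Cm\delta .
$$

*(3) Rank.* Write $\langle\cdot\rangle_{ab}$ for the average over square $(a,b)$. The matrix $Z_{ab}=\langle\chi f_{12}\rangle_{ab}$ has rank at most $D$. On each square, $\chi$ is symmetrically distributed and orthogonal to functions of one variable. So
$$
\sigma_{ab}\langle\chi u_2\rangle_{ab}=\sigma_{ab}Z_{ab}-\langle\chi\operatorname{artanh}(\chi/2)\rangle_{ab}\le\sigma_{ab}Z_{ab}-\tfrac18 .
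$$
Lemma A.1 gives $\|u_2\|_1\ge1/32$, and therefore $\delta\ge c/m$. ∎

### A.5 Proof of Proposition 4.2

**Lemma A.2 (Exact Correction of Marginals).** *Let $\pi$ be a finite nonzero measure. Suppose that, for all $I\subset\{1,\dots,m\}$ with $|I|\le2$, its conditional laws satisfy $\|\pi(\cdot\mid x_I)-Q_{I^c}\|\le1/(8m^2)$ almost surely. Let $\zeta$ be a signed measure with $|\zeta_{ij}|\le\beta\pi_{ij}$ for all $i<j$. Then some $h$ with $|h|\le4m^2\beta$ satisfies $(h\pi)_{ij}=\zeta_{ij}$ for all $i<j$.*

*Proof.* For $|I|\le2$ let $e_I=d\zeta_I/d\pi_I$, chosen with $|e_I|\le\beta$ everywhere. Put
$$
h_0=\sum_{i<j}e_{ij}-(m-2)\sum_ie_i+\binom{m-1}2e_\emptyset .
$$
The absolute values of the coefficients sum to at most $2m^2$.

Fix a pair $J$. Both $\mathbb E_\pi[e_I\mid x_J]$ and $e_{I\cap J}=\mathbb E_\pi[e_I\mid x_{I\cap J}]$ are within $\beta/(8m^2)$ of $\int e_I\,dQ_{I\setminus J}$. Replacing each $e_I$ in $h_0$ by $e_{I\cap J}$ gives exactly $e_J$: the singleton terms cancel, and $\binom{m-2}2-(m-2)^2+\binom{m-1}2=0$. Hence
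$$
|\mathbb E_\pi[h_0\mid x_J]-e_J|\le\beta/2 .
$$
So $\zeta-h_0\pi$ satisfies the hypothesis with $\beta/2$. Iterate and sum the geometric series. ∎

To prove the proposition, put $t=\sqrt\eta$. We may assume that $t>0$ and that $m^5t$ is below a small absolute constant, since the integral is at most one. We identify measures with their densities relative to $Q$. All marginal and conditional densities of $P$ lie in $[\frac12,2]$.

*(1) Pruning.* Let $\nu^\circ=\nu\prod_{i<j}\min(1,P_{ij}/\nu_{ij})$. Then $\nu^\circ_{ij}\le P_{ij}$, and the mass removed is at most $\eta$. As $|\|\nu\|-1|\le\eta$, we have $\|\nu^\circ\|\ge1-2t^2$.

By Markov's inequality, $B_i=\{\nu^\circ_i<(1-t)P_i\}$ has $P_i(B_i)\le2t$. It contains the complement of $G_i$. Let $\nu'$ be the restriction of $\nu^\circ$ to $\prod_iB_i^c$. For $x_i\notin B_i$,
$$
\frac{\nu_i'}{P_i}(x_i)\ge1-t-\sum_{j\ne i}P(x_j\in B_j\mid x_i)\ge1-Cmt,\qquad\text{and so}\quad\|\nu'\|\ge1-Cmt. \tag{5}
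$$

*(2) A measure near $P$ with the same pair marginals.* Let $w_{ij}=\nu'_{ij}/P_{ij}\in[0,1]$ and $\pi=P\prod_{i<j}w_{ij}$. This measure lives on $\prod_iB_i^c$, so $\pi\le\mathbf 1_GP$.

Fix $|I|\le2$ and $x_I$ avoiding the sets $B_i$. Any pair $\{k,l\}\ne I$ meets $I$ in at most one index. By (5) and the bounds on the conditional densities of $P$,
$$
\mathbb E_P[1-w_{kl}\mid x_I]\le4\,\mathbb E_P[1-w_{kl}\mid x_{I\cap\{k,l\}}]\le Cmt .
$$
Thus $W_I=\prod_{\{k,l\}\ne I}w_{kl}$ satisfies $\mathbb E_P[1-W_I\mid x_I]\le\gamma$, where $\gamma=Cm^3t$. Since $\pi_{ij}=\nu'_{ij}\,\mathbb E_P[W_{\{i,j\}}\mid x_i,x_j]$, we obtain
$$
\|P-\pi\|\le\gamma,\qquad\|\pi(\cdot\mid x_I)-P(\cdot\mid x_I)\|\le2\gamma,\qquad|\nu'_{ij}-\pi_{ij}|\le2\gamma\,\pi_{ij}.
$$
Moreover, $\|P(\cdot\mid x_I)-Q_{I^c}\|\le1/(16m^2)$ and $2\gamma\le1/(16m^2)$. Lemma A.2 therefore applies to $\zeta=\nu'-\pi$. It gives a measure $\pi^*=(1+h)\pi$ with exactly the pair marginals of $\nu'$, where $|h|\le Cm^5t\le\frac12$.

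*(3) Comparison.* Since $H$ is pairwise and $e^{-H}\nu'\le P$,
$$
\int H\,d\pi^*=\int H\,d\nu'\ge\int(1-e^{-H})\,d\nu'\ge\|\nu'\|-1 .
$$
Also $\int e^Hd\pi^*\le(1+\|h\|_\infty)\|\nu\|$ and $\|\pi^*\|=\|\nu'\|$. Together with (5), these give
$$
\int(e^H-1-H)\,d\pi^*\le Cm^5t .
$$
The claim follows from $e^z-1-z\ge\frac13\min(z^2,1)$, $\pi^*\ge\pi/2$ and $\|P-\pi\|\le\gamma$. ∎

### A.6 Proof of Theorem 4.3

*(1) The target.* Take $\sigma$ from Lemma A.1 and $\theta=1/(80m^2)$. Divide each copy of $[0,1]$ into equal intervals, labelled as follows:

- $(a_1,\xi_1)$ in modality 1 and $(b_2,\xi_2)$ in modality 2;
- $(a_3,b_3,\xi_3)$ in modality 3;
- $(a_i,b_i)$ in each modality $i\ge4$.

Here $a_i,b_i\in\{1,\dots,n\}$ and $\xi_i\in\{\pm1\}$. Let $\Omega_{ab}$ be the product set on which every $a_i$ equals $a$ and every $b_i$ equals $b$, and let $\Omega=\bigcup_{a,b}\Omega_{ab}$. Define $\mu=n^{-2}\sum_{a,b}P^{ab}$, where $P^{ab}$ has density
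$$
1+\theta\,\xi_1\xi_3+\theta\,\sigma_{ab}\,\xi_2\xi_3
$$
relative to the uniform law on $\Omega_{ab}$. The marginals of $\mu$ are uniform, and $x_1,x_2$ are independent. The logarithm of the displayed density is
$$
\mathrm{const}+\beta\,\xi_1\xi_3+\beta\sigma_{ab}\,\xi_2\xi_3-\gamma\sigma_{ab}\,\xi_1\xi_2, \tag{6}
$$
where $\beta=\frac12\operatorname{artanh}(2\theta)$ and $\gamma=-\frac14\log(1-4\theta^2)\ge\theta^2$.

*(2) The three approximations.* The score $M\cos(2\pi(a-a')/n)$ has rank two and enforces $a=a'$ as $M\to\infty$. Since there are finitely many cells, convergence of cell probabilities implies convergence in KL.

The pair $(1,2)$ needs only a constant score. The pair $(1,3)$ needs one equality and the rank-one score $\operatorname{artanh}(\theta)\,\xi_1\xi_3$. The pair $(2,3)$ is the same, with $\sigma_{a_3b_3}\xi_3$ in place of $\xi_3$. Every other pair needs one equality, on $n$ or $n^2$ symbols. These encoders have constant norm, which proves part 1.

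For the joint, add $2(m-2)$ equality scores to (6), tying $a_i$ to $a_1$ and $b_i$ to $b_2$ for $i\ge3$. Reading $\sigma_{ab}$ from modality 3 gives a sum of $4m-5$ products of one-modality functions. Rescaling, and adding one normalizing coordinate with weight zero, proves part 2.

For part 3, read the last term of (6) as $-\gamma\sigma_{a_1b_2}\xi_1\xi_2$, which has rank at most $n$. The score is now a sum of $4m-6+n$ products, each involving two modalities. Give each product its own coordinate, rescale, and add $m$ private normalizing coordinates, as in the block construction of [15].

*(3) From conditionals to marginals.* Suppose $\nu\in\mathcal M_D$ has $\mathsf L(\mu,\nu)\le\epsilon$, and put $\eta=\sqrt{2\epsilon}$. In terms of Lebesgue densities, Pinsker's inequality gives
$$
\|\nu_{ij}/\nu_j-\mu_{ij}\|\le\eta\quad\text{for all }i\ne j. \tag{7}
$$
The function $d(u,v)=1-e^{-|\log(u/v)|}$ is a metric on $(0,\infty)$ with $d(u,v)\le|u/v-1|$. By (7), $\mathbb E_\mu d(\nu_{ij}/\mu_{ij},\nu_j)\le\eta$, and so $\mathbb E_\mu d(\nu_i,\nu_j)\le2\eta$.

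As $x_1,x_2$ are independent, some value $\lambda$ of $\nu_2$ satisfies $\mathbb E_\mu d(\nu_1,\lambda)\le2\eta$. Hence $\mathbb E_\mu d(\nu_j,\lambda)\le4\eta$ for all $j$.

Let $G_j=\{\nu_j\le2\lambda\}$ and $G=\prod_jG_j$. Since $|\mathbf 1_{G_j}\nu_j/\lambda-1|\le2d(\nu_j,\lambda)$,
$$
\mu_j(G_j^c)\le\|\mathbf 1_{G_j}\nu_j/\lambda-1\|\le8\eta .
$$
By (7), the measure $\nu^{(j)}=\lambda^{-1}\mathbf 1_{G_j}(x_j)\,\nu$ has its $(j,k)$-marginal within $9\eta$ of $\mu_{jk}$, for every $k\neq j$. In particular $\nu^{(j)}(x_k\notin G_k)\le17\eta$.

Membership in $\Omega$ is decided by the pairs $(3,k)$, so also $\nu^{(3)}(\Omega^c)\le9(m-1)\eta$. Thus $\hat\nu=\lambda^{-1}\mathbf 1_{G\cap\Omega}\,\nu$ is within $26(m-1)\eta$ of each $\nu^{(j)}$, and
$$
\|\hat\nu_{ij}-\mu_{ij}\|\le26m\eta. \tag{8}
$$

*(4) Stability on each block.* On $\Omega$, put $H=\log(\nu/(\lambda\mu))$. By (6), $H$ is pairwise on each $\Omega_{ab}$, and there $n^2\hat\nu=\mathbf 1_Ge^HP^{ab}$. Let $\eta_{ab}$ be the sum of the distances between the pair marginals of this measure and those of $P^{ab}$.

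Any two coordinates determine the block, so different blocks have disjoint pair projections. By (8), the average of the $\eta_{ab}$ is at most $13m^3\eta$. Proposition 4.2 and Jensen's inequality give
$$
\mathbb E_\mu\min(H^2,1)\le Cm^{13/2}\epsilon^{1/4}. \tag{9}
$$

*(5) Rank.* Independently choose a uniform point $x_1^{a\xi}$ in each cell of modality 1 and $x_2^{b\xi'}$ in each cell of modality 2. For each block, also choose uniform remaining coordinates $y^{ab}$. The matrix
$$
Z_{ab}=-\sum_{\xi,\xi'=\pm1}\xi\xi'f_{12}(x_1^{a\xi},x_2^{b\xi'})
$$
has rank at most $D$. The alternating sum annihilates every term that does not involve both $x_1$ and $x_2$. Hence, by (6),
$$
\sigma_{ab}\sum_{\xi,\xi'}\xi\xi'H(x_1^{a\xi},x_2^{b\xi'},y^{ab})=4\gamma-\sigma_{ab}Z_{ab}.
$$
By Lemma A.1, for every choice of points, at least a quarter of the blocks have $|H|\ge\theta^2$ at one of their four points. Taking expectations, $\{|H|\ge\theta^2\}$ has mass at least $1/16$ under the uniform law on $\Omega$, and so at least $1/32$ under $\mu$. With (9),
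$$
\theta^4/32\le Cm^{13/2}\epsilon^{1/4}.
$$
Since $\theta=1/(80m^2)$, this gives $\epsilon\ge c\,m^{-58}$. ∎
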